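# Generalization error bounds for kernel matrix completion by completing a square

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transductive Rademacher complexity of Kronecker kernel matrix completion and extrapolation obeys a trace bound due to Giménez-Febrer, Pagès-Zamora and Giannakis. This paper proves that bound, with the same constant, from the nonnegativity of one square. The same square and one induction then give a self-contained proof that the generalization error has a bound independent of the matrix size.

## I. Introduction

Matrix completion (MC) estimates a matrix from a few of its entries, usually under a low-rank assumption [1]. Known similarities among rows or columns can be encoded in kernels, which leads to kernel MC (KMC) [2] and to the Kronecker kernel MC and extrapolation (KKMCEX) estimator [3].

The generalization error (GE) of these methods was studied in [4], whose theorems we number as in its June 2019 version. Its main result, Theorem 4, bounds the transductive Rademacher complexity (TRC) of KKMCEX by the square root of a trace. The proof whitens the coefficients with a matrix square root, and then applies the Cauchy–Schwarz and Jensen inequalities. This is the standard argument for kernel classes [5], [6], and the shortest earlier one that we know.

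Most of the work behind the size independence claimed in [4] lies in the risk bound that it imports from [6]. That bound uses concentration over random partitions, a ghost permutation, a comparison with independent signs, and a contraction lemma. Later routes are shorter. One reduces to sampling with replacement through Hoeffding's comparison theorem, and then invokes the results for independent samples [7]. Another, presented for training and testing sets of equal size, passes through a permutational complexity and keeps the concentration inequality for partitions [8].

The present paper shortens both stages. The trace bound is proved with one inequality and no change of coordinates. This saving is modest, since the original proof is already short. The larger saving is in the GE bound, whose proof here imports only the Jensen and Markov inequalities.

The ingredients have precedents. Completing the square is the quadratic case of the duality argument in [9], and also underlies offset complexities [10]. Subsampling followed by Jensen's inequality is used in [8], and swapping paired samples is classical [11]. Our induction merges the two-point proof of contraction [12], [13] with Azuma's exponential estimate [14], and its averaging over future signs resembles the relaxations in [15]. The contribution is their arrangement into a short, complete proof.

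## II. MC with prior information

Let $M\in\mathbb R^{N\times L}$ be observed on a set $\mathcal S_m$ of $m$ entries. The binary $m\times NL$ matrix $S$ selects these entries, so the data are $\bar{\mathbf m}=S\,\mathrm{vec}(M)$. Prior information is given by a symmetric positive semidefinite matrix $K_f\in\mathbb R^{NL\times NL}$, typically the Kronecker product of a column kernel and a row kernel.

With $\bar K_f:=SK_fS^T$ and $\mu>0$, KKMCEX [3] returns $\hat F=\mathrm{unvec}(K_fS^T\hat d)$, where

$$
\hat d\in\arg\min_{\bar d\in\mathbb R^m}\ \|\bar{\mathbf m}-\bar K_f\bar d\|_2^2+\mu\,\bar d^T\bar K_f\bar d. \tag{1}
$$

Its hypothesis class of radius $b\ge0$ is

$$
\mathcal F_R:=\{\mathrm{unvec}(K_fS^T\bar d):\ \bar d^T\bar K_f\bar d\le b^2\}. \tag{2}
$$

KMC uses instead the row and column feature matrices $\Phi_w$ and $\Phi_h$, and the class

$$
\mathcal F_I:=\{\Phi_wA_wA_h^T\Phi_h^T:\ \|A_w\|_F^2\le t_w,\ \|A_h\|_F^2\le t_h\}. \tag{3}
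$$

## III. Generalization error in MC

Let a set $\mathcal S_n$ of $n=m+u$ entries be split into a training set $\mathcal S_m$ and a testing set $\mathcal S_u$, with $m,u\ge1$. We write $a=(i,j)$ for an entry, $S_n$ for the matrix that selects $\mathcal S_n$, and $l_a(F):=l(M_a,F_a)$ for the loss of $F$ at $a$. The GE of $F$ is

$$
\mathrm{GE}(F):=\frac1u\sum_{a\in\mathcal S_u}l_a(F)-\frac1m\sum_{a\in\mathcal S_m}l_a(F). \tag{4}
$$

**Definition 1** (TRC [6], in the form used in [4]). Let $\sigma\in\mathbb R^{NL}$ have independent uniform $\pm1$ entries on $\mathcal S_n$ and zeros elsewhere. With $q:=1/m+1/u$, the TRC of a matrix class $\mathcal F$ is

$$
R_n(\mathcal F):=q\,\mathbb E\Big\{\sup_{F\in\mathcal F}\sigma^T\mathrm{vec}(F)\Big\}.
$$

The TRC bounds below use only that $\mathbb E\{\sigma\sigma^T\}=S_n^TS_n$, so that $\mathbb E\{\sigma^TG\sigma\}=\mathrm{Tr}(S_nGS_n^T)$ for any fixed $G$.

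### A. Rademacher complexity for KKMCEX

The main result of [4] is the following. As there, $\bar K_f$ is taken to be invertible.

**Theorem 1** ([4, Th. 4]). *If $G:=K_fS^T\bar K_f^{-1}SK_f$ and $T:=\mathrm{Tr}(S_nGS_n^T)$, then*

$$
R_n(\mathcal F_R)\le qb\sqrt T. \tag{5}
$$

*Proof.* Let $g:=\bar K_f^{-1}SK_f\sigma$. For every $t>0$ and every $F\in\mathcal F_R$ with coefficients $\bar d$,

$$
0\le(g-t\bar d)^T\bar K_f(g-t\bar d)\le\sigma^TG\sigma-2t\,\sigma^T\mathrm{vec}(F)+t^2b^2. \tag{6}
$$

Move the middle term to the left, maximize over $F$, and average over $\sigma$. This gives $R_n(\mathcal F_R)\le\frac q2(T/t+tb^2)$, whose infimum over $t>0$ is $qb\sqrt T$. ∎

The second step in (6) only expands the square and inserts the constraint in (2). The resulting bound is quadratic in $\sigma$, so its mean is computed exactly. Thus the matrix square root, the Cauchy–Schwarz step and the Jensen step are all dispensed with.

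The proof also covers a singular $\bar K_f$, with the pseudoinverse in place of the inverse. Indeed, $\bar K_fz=0$ implies $K_fS^Tz=0$ because $K_f$ is positive semidefinite. Hence $SK_f\sigma$ lies in the range of $\bar K_f$, and the identity $\bar K_fg=SK_f\sigma$ used in (6) still holds.

### B. Rademacher complexity for KMC

The trace bound for KMC follows in the same way.

**Theorem 2** ([4, Th. 3]). *If $\Phi:=\Phi_h\otimes\Phi_w$ and $K:=\Phi\Phi^T$, then*

$$
R_n(\mathcal F_I)\le q\sqrt{t_wt_h\,\mathrm{Tr}(S_nKS_n^T)}. \tag{7}
$$

*Proof.* We have $\mathrm{vec}(F)=\Phi v$, where $v:=\mathrm{vec}(A_wA_h^T)$ satisfies $\|v\|_2^2\le\|A_w\|_F^2\|A_h\|_F^2\le t_wt_h$. Therefore

$$
0\le\|\Phi^T\sigma-tv\|_2^2\le\sigma^TK\sigma-2t\,\sigma^T\mathrm{vec}(F)+t^2t_wt_h,
$$

and we conclude as after (6). ∎

The statement printed in [4] omits the square root of the trace, but its proof arrives at (7).

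### C. Generalization error for KKMCEX

To deduce size independence, [4] assumes that $K_f$ has a bounded diagonal and inserts (5) into the risk bound of [6]. That bound requires a bounded loss and a class fixed before the random split, whereas $\mathcal F_R$ depends on the training set. We therefore work with the fixed class

$$
\mathcal B:=\{\mathrm{unvec}(K_fd):\ d^TK_fd\le b^2\}.
$$

Taking $d=S^T\bar d$ shows that $\mathcal B$ contains $\mathcal F_R$ for every split.

**Theorem 3.** *Fix $M$ and $\mathcal S_n$, let $\mathcal S_m$ be a uniformly random $m$-subset of $\mathcal S_n$, and put $k:=\min(m,u)$. Suppose that, for all $a\in\mathcal S_n$ and $F,F'\in\mathcal B$,*

$$
(K_f)_{a,a}\le\kappa,\qquad |l_a(F)-l_a(F')|\le\gamma|F_a-F'_a|,
$$

*and that all these losses lie in one interval of length $c>0$. Then, for $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\sup_{F\in\mathcal B}\mathrm{GE}(F)\le2\gamma b\sqrt{\frac\kappa k}+c\sqrt{\frac{2\ln(1/\delta)}k}. \tag{8}
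$$

*Proof.* Adding a constant to the loss does not change (4), so assume $|l_a|\le c/2$. All suprema are over $\mathcal B$. Let $Z:=\frac k2\sup_F\mathrm{GE}(F)$ and $\lambda>0$.

*Pairing.* Given the split, draw $a_1,\dots,a_k$ from $\mathcal S_u$ and $a'_1,\dots,a'_k$ from $\mathcal S_m$, uniformly without replacement and independently of each other. Then $k\,\mathrm{GE}(F)$ is the conditional mean of $\sum_s[l_{a_s}(F)-l_{a'_s}(F)]$.

Unconditionally, the draws form a uniform list of $2k$ distinct entries of $\mathcal S_n$. Their law is therefore unchanged if we take independent uniform signs $\sigma_1,\dots,\sigma_k$ and swap $a_s$ with $a'_s$ whenever $\sigma_s=-1$. Jensen's inequality gives

$$
\mathbb E\,e^{\lambda Z}\le\mathbb E\exp\Big(\frac\lambda2\sup_F\sum_s\sigma_s[l_{a_s}(F)-l_{a'_s}(F)]\Big)\le\mathbb E\,e^{\lambda(X+X')/2}\le\mathbb E\,e^{\lambda X}, \tag{9}
$$

where $X:=\sup_F\sum_s\sigma_sl_{a_s}(F)$ and $X':=\sup_F\sum_s(-\sigma_s)l_{a'_s}(F)$. The last step uses convexity and the fact that $X$ and $X'$ have the same law.

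*Induction.* Condition on $a_1,\dots,a_k$. For $j=0,\dots,k$ define

$$
X_j:=\sup_F\Big[\sum_{s\le j}\sigma_sl_{a_s}(F)+\gamma\sum_{s>j}\sigma_sF_{a_s}\Big],\qquad V_j:=\mathbb E\{X_j\mid\sigma_1,\dots,\sigma_j\},
$$

so that $V_k=X$. To bound $V_0$, let $\tau\in\mathbb R^{NL}$ equal $\sigma_s$ at $a_s$ and zero elsewhere. As in (6), expanding $(\tau-td)^TK_f(\tau-td)\ge0$ gives $2t\,\tau^T\mathrm{vec}(F)\le\tau^TK_f\tau+t^2b^2$ on $\mathcal B$. Since $\mathbb E\{\tau^TK_f\tau\}\le k\kappa$, optimizing $t$ yields $V_0\le\gamma b\sqrt{k\kappa}$.

For $j\ge1$, fix all signs except $\sigma_j$, and mark its value by a superscript. Let $h(F)$ be the sum of the terms with $s\ne j$, which is common to $X_j$ and $X_{j-1}$. Then $|X_j^+-X_j^-|\le c$, and

$$
\begin{aligned}
X_j^++X_j^-&=\sup_{F,F'}\big[h(F)+h(F')+l_{a_j}(F)-l_{a_j}(F')\big]\\
&\le\sup_{F,F'}\big[h(F)+h(F')+\gamma|F_{a_j}-F'_{a_j}|\big]=X_{j-1}^++X_{j-1}^-.
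\end{aligned}
$$

The last equality holds because exchanging $F$ and $F'$ lets us drop the absolute value.

Now average over $\sigma_{j+1},\dots,\sigma_k$. Given $\sigma_1,\dots,\sigma_{j-1}$, the variable $V_j$ takes two equally likely values, at most $c$ apart, with mean at most $V_{j-1}$. Hence

$$
\mathbb E\{e^{\lambda V_j}\mid\sigma_1,\dots,\sigma_{j-1}\}\le e^{\lambda V_{j-1}}\cosh(\lambda c/2)\le e^{\lambda V_{j-1}+\lambda^2c^2/8}.
$$

Iterating and using (9), we obtain $\mathbb E\,e^{\lambda Z}\le\exp(\lambda\gamma b\sqrt{k\kappa}+k\lambda^2c^2/8)$. By Markov's inequality with $\lambda=c^{-1}\sqrt{8\ln(1/\delta)/k}$, with probability at least $1-\delta$,

$$
Z\le\gamma b\sqrt{k\kappa}+c\sqrt{k\ln(1/\delta)/2}.
$$

Multiplying by $2/k$ gives (8). ∎

The bound (8) decays as $\mathcal O(1/\sqrt{\min(m,u)})$ and involves neither $N$ nor $L$. It covers the estimator (1) under the square loss. If $|M_a|\le Y$ on $\mathcal S_n$, comparing the objective with its value at $\bar d=0$ shows that $\hat F\in\mathcal B$ for $b=Y\sqrt{m/\mu}$. Since $|F_a|\le b\sqrt\kappa$ on $\mathcal B$, one may take $\gamma=2(Y+b\sqrt\kappa)$ and $c=(Y+b\sqrt\kappa)^2$. As in [4], the stated rate presumes that $b$ and $\kappa$ stay bounded.

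Nothing is lost relative to the size-independent bound of [4]. For a loss in $[0,1]$, the argument there, with $T\le n\kappa$ and contraction factor $\gamma$ (printed as $1/\gamma$), leads to

$$
\gamma qb\sqrt{n\kappa}+5.05\,q\sqrt k+\sqrt{2q\ln(1/\delta)}. \tag{10}
$$

We have $1/k\le q$ and $q^2nk=n^3/[k(n-k)^2]\ge27/4>4$. Thus (8) improves on the first and last terms of (10), and removes the middle one. We do not claim (10) with the split-dependent $T$ in place of $n\kappa$, which [6] does not supply either.

The rate in (8) is not new. The three-valued signs of [6] also give it, with a leading term smaller by a factor of at most $\sqrt2$, but through the longer proof and with the middle term of (10).

## IV. Closed-form tests

Two Kronecker kernels allow the bounds to be checked without simulation.

First, let $K_f=I$. Then $T=m$, and the supremum in Definition 1 equals $b\sqrt m$ for every $\sigma$. Equality holds in (5), so its constant cannot be lowered.

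Second, let every entry of $K_f$ be one, with $N=L$ and $n=N^2$. Then $\kappa=1$, and $\mathcal F_R=\mathcal B$ consists of the constant matrices with value in $[-b,b]$. The sum $W:=\sum_a\sigma_a$ has $\mathbb EW^2=n$ and $\mathbb EW^4\le3n^2$, so Hölder's inequality gives $\mathbb E|W|\ge\sqrt{n/3}$. Consequently,

$$
R_n(\mathcal F_R)=qb\,\mathbb E|W|\ge\frac{bN}{\sqrt3\,m}.
$$

Thus the TRC of Definition 1 can grow with $N$ when $m$ is fixed and all other entries are tested, which is the sampling scheme of the experiments in [4]. The bound (8) is constant in this regime once $u\ge m$. For $m=1000$, $N=3100$ and $b=\gamma=1$, the TRC exceeds $1.78$, while the first term of (8) is below $0.064$.

## References

[1] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, vol. 9, 2009.

[2] J. A. Bazerque and G. B. Giannakis, "Nonparametric basis pursuit via sparse kernel-based learning," *IEEE Signal Process. Mag.*, vol. 30, 2013.

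[3] P. Giménez-Febrer, A. Pagès-Zamora, and G. B. Giannakis, "Matrix completion and extrapolation via kernel regression," arXiv:1808.00441, 2018.

[4] P. Giménez-Febrer, A. Pagès-Zamora, and G. B. Giannakis, "Generalization error bounds for kernel matrix completion and extrapolation," arXiv:1906.08770, 2019; *IEEE Signal Process. Lett.*, vol. 27, pp. 326–330, 2020.

[5] P. L. Bartlett and S. Mendelson, "Rademacher and Gaussian complexities: Risk bounds and structural results," *J. Mach. Learn. Res.*, vol. 3, 2002.

[6] R. El-Yaniv and D. Pechyony, "Transductive Rademacher complexity and its applications," *J. Artif. Intell. Res.*, vol. 35, 2009; arXiv:1401.3441.

[7] I. Tolstikhin, G. Blanchard, and M. Kloft, "Localized complexities for transductive learning," in *Proc. COLT*, 2014; arXiv:1411.7200.

[8] I. Tolstikhin, N. Zhivotovskiy, and G. Blanchard, "Permutational Rademacher complexity: A new complexity measure for transductive learning," in *Proc. ALT*, 2015; arXiv:1505.02910.

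[9] S. M. Kakade, K. Sridharan, and A. Tewari, "On the complexity of linear prediction: Risk bounds, margin bounds, and regularization," in *Proc. NIPS*, 2008, pp. 793–800.

[10] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," in *Proc. COLT*, 2015; arXiv:1502.06134.

[11] D. Pollard, *Convergence of Stochastic Processes*. Springer, 1984.

[12] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[13] R. Meir and T. Zhang, "Generalization error bounds for Bayesian mixture algorithms," *J. Mach. Learn. Res.*, vol. 4, 2003.

[14] K. Azuma, "Weighted sums of certain dependent random variables," *Tôhoku Math. J.*, vol. 19, 1967.

[15] A. Rakhlin, O. Shamir, and K. Sridharan, "Relax and localize: From value to algorithms," arXiv:1204.0870, 2012.
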